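\documentclass[twocolumn,3p]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\parskip\smallskipamount

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\par\smallskip}

\def\EQ{\mathrm{EQ}}
\def\parity{\mathrm{QUPARITY}}
\def\kbkf{\mathrm{KBKF}}

\begin{document}

\title{Elementary Separations for Q-Resolution with the Symmetry Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kauers and Seidl showed that Q-resolution with the symmetry rule is
incomparable with each of the QBF calculi IR-calc and LQU$^+$. Their argument
imports exponential lower bounds, one of which rests on the circuit complexity
of parity. We prove the theorem from the rules of the calculi alone. The main
step is a count of the edges of the Boolean cube, which shows that LQU$^+$
needs at least $2^{n/2}$ steps to refute the formula $\parity_n$.
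\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A false Quantified Boolean Formula (QBF) may have a short refutation in one
calculus and only long ones in another. Two calculi are called
\emph{incomparable} if neither can match the refutations of the other with a
polynomial increase in size. Kauers and Seidl~\cite{KS} added the symmetry
rule of propositional logic~\cite{Kri,Urq} to the calculus Q-Res~\cite{KKF},
and showed that the resulting system Q-Res+S is incomparable with
IR-calc~\cite{BCJ} and with LQU$^+$~\cite{BWJ}.

Most of the work behind this theorem lies in the lower bounds that they quote.
One is the hardness of the formulas $\kbkf_n$ for Q-Res and IR-calc. Another
is the hardness of the formulas $\parity_n$ for LQU$^+$. Beyersdorff, Chew and
Janota~\cite{BCJ} obtain the latter by extracting strategies from Q-Res
refutations, turning them into bounded-depth circuits, applying H\aa stad's
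theorem~\cite{Has}, and then lifting the bound to the stronger calculus. Later
work gave general lower bound techniques for IR-calc~\cite{BB} and for Q-Res
with or without universal pivots~\cite{BBH,BBMP}, again by way of strategies.

The proof given here needs no strategy extraction theorem, no circuit lower
bound and no translation between calculi. It quotes no result at all. We take
two known formula families (Section~\ref{sec:fam}) and write down their short
refutations (Section~\ref{sec:short}). The simplification is in
Section~\ref{sec:lower}, where each lower bound comes from fixing an
assignment of the first quantifier block, checking an invariant along the
refutation, and counting. In Section~\ref{sec:cons} we remove the symmetries
of both families by one padding construction and deduce the theorem.

We begin with the calculi. A QBF is written $P.\phi$, with a quantifier prefix
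$P$ and a \emph{matrix} $\phi$, which is a set of non-tautological clauses.
Clauses are sets of literals, and ``left'' and ``right'' refer to the order
in~$P$. Two clauses \emph{clash} on a variable if it occurs positively in one
and negatively in the other. Starting from the clauses of $\phi$ as axioms,
consider the following rules.
\begin{enumerate}
\item[R] From $C\lor v$ and $D\lor\bar v$, where the \emph{pivot} $v$ occurs
  neither in $C$ nor in $D$, derive $C\lor D$, provided that $v$ is
  existential and $C,D$ do not clash.
\item[L] Like R, but $v$ may also be universal, and $C,D$ may clash on
  universal variables to the right of~$v$.
\item[U] Delete a universal variable from a clause that has no existential
  variable to the right of it.
\item[S] From $C$ derive $\sigma(C)$, where $\sigma$ is a \emph{symmetry}: a
  permutation of the literals that commutes with negation, preserves each
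  quantifier block, and maps $\phi$ onto itself.
\end{enumerate}
Q-Res has the rules R and~U, Q-Res+S has R, U and~S, and LQU$^+$ has L and~U.
In particular, a Q-Res refutation is an LQU$^+$ refutation. We write the
merged literal $a^*$ of LQU$^+$ as $a\lor\bar a$, and U deletes both literals
at once.

In IR-calc, clauses consist of existential literals $l^\tau$, where the
\emph{annotation} $\tau$ is a partial assignment of the universal variables to
the left of~$l$. Different annotations give different variables. To
\emph{instantiate} a clause by a partial assignment $\theta$ of the universal
variables is to extend each annotation by the values of $\theta$ on those
variables to the left of the literal that are still unassigned. An axiom is
obtained from a clause of $\phi$ by deleting its universal literals and
instantiating by the smallest assignment that falsifies them. The rules are
instantiation and propositional resolution.

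In all four calculi, a \emph{refutation} is a sequence of axioms and derived
clauses that ends with the empty clause. Its \emph{steps} are the rule
applications, so axioms are not counted.

\section{Formula Families}\label{sec:fam}

Both families have three quantifier blocks and $O(n)$ occurrences of literals.
We call the variables of the last block \emph{inner}. Throughout, $n\geq2$.

\begin{defn}[\cite{BBH}]
The equality formula $\EQ_n$ has the prefix
\[
 \exists x_1\dots x_n\,\forall a_1\dots a_n\,\exists y_1\dots y_n,
\]
the long clause $(\bar y_1\lor\dots\lor\bar y_n)$, and for $i=1,\dots,n$ the
clauses
\[
 (x_i\lor a_i\lor y_i),\qquad(\bar x_i\lor\bar a_i\lor y_i).
\]
\end{defn}

\begin{defn}[\cite{BCJ}]
The formula $\parity_n$ has the prefix
\[
 \exists x_1\dots x_n\,\forall a_1a_2\,\exists y_2\dots y_n.
\]
Let $y_1$ be another name for $x_1$, and let $X_j$ be the set of the four
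ternary clauses expressing $y_j=y_{j-1}\oplus x_j$. The matrix consists of
\begin{itemize}
\item $(C\lor a_1\lor a_2)$ and $(C\lor\bar a_1\lor\bar a_2)$ for every
  $C\in X_2\cup\dots\cup X_n$,
\item $(y_n\lor a_1\lor a_2)$ and $(\bar y_n\lor\bar a_1\lor\bar a_2)$.
\end{itemize}
\end{defn}

In the next two sections we prove the following bounds on the number of steps
in a shortest refutation.
\begin{center}
\begin{tabular}{l|cc}
 & $\EQ_n$ & $\parity_n$\\\hline
Q-Res+S & $\leq4n$ & $\leq3n+1$\\
LQU$^+$ & $\leq3n$ & $\geq2^{n/2}$\\
IR-calc & $\geq2^n$ & $\leq10n$\\
Q-Res & $\geq2^n$ & $\geq2^{n/2}$
\end{tabular}
\end{center}

\section{Short Refutations}\label{sec:short}

No novelty is claimed for the derivations in this section. The first follows
the treatment of $\parity_n$ in~\cite{KS}; see~\cite{BlB} for further work on
Q-Res+S. For the other two, see \cite{BBM} and~\cite{BCJ}, respectively.

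\begin{prop}\label{p:sym}
Q-Res+S refutes $\EQ_n$ in $4n$ steps and $\parity_n$ in $3n+1$ steps.
\end{prop}
\begin{proof}
For each formula we derive $(x_1\lor\dots\lor x_n)$, and for each $i$ we give
a symmetry $\sigma_i$ that negates $x_i$ and fixes the other~$x_j$.
\begin{itemize}
\item For $\EQ_n$, resolve the long clause with all $(x_i\lor a_i\lor y_i)$
  and delete the $a_i$ by~U. This takes $2n$ steps. Let $\sigma_i$ negate
  $x_i$ and~$a_i$.
\item For $\parity_n$, resolve $(y_n\lor a_1\lor a_2)$ with
  $(y_{j-1}\lor x_j\lor\bar y_j\lor a_1\lor a_2)$ for $j=n,\dots,2$ and delete
  $a_1,a_2$. This takes $n+1$ steps. Let $\sigma_i$ negate the variables in
  $\{x_i,y_i,\dots,y_n,a_1,a_2\}$. It preserves each $X_j$, as it negates none
  or two of its variables, and so it is a symmetry.
\end{itemize}
Now, for $i=n,\dots,1$, resolve $(x_1\lor\dots\lor x_i)$ with its image
under~$\sigma_i$. These $2n$ steps end with the empty clause. \qed
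\end{proof}

\begin{prop}\label{p:short}
LQU$^+$ refutes $\EQ_n$ in $3n$ steps, and IR-calc refutes $\parity_n$ in at
most $10n$ steps.
\end{prop}
\begin{proof}
For $\EQ_n$, rule L with pivot $x_i$ gives $(a_i\lor\bar a_i\lor y_i)$.
Resolve the long clause with these $n$ clauses and apply U $n$ times.

For $\parity_n$ and $c\in\{0,1\}$, let $l^c$ be the literal $l$ instantiated
by $a_1=a_2=c$. The axioms are $y_n^0$, $\bar y_n^1$, and a copy of each $X_j$
for each~$c$. For $j=2,\dots,n$ and both literals $m$ of $y_j$, we derive
$(\bar m^0\lor m^1)$. Given a literal $k$ of $x_j$, there is a literal $l$ of
$y_{j-1}$ such that $X_j$ contains $(k\lor l\lor\bar m)$ and
$(k\lor\bar l\lor m)$. Resolving
\[
 (k\lor l^0\lor\bar m^0),\quad(\bar l^0\lor l^1),\quad(k\lor\bar l^1\lor m^1)
\]
gives $(k\lor\bar m^0\lor m^1)$. The middle clause comes from the previous
round; for $j=2$ it is left out, as $l^0=l^1$. Do this for both $k$ and
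resolve on~$x_j$. Each round takes at most ten steps, and two more lead from
$(\bar y_n^0\lor y_n^1)$ to the empty clause. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix an LQU$^+$ refutation of either formula, and let $\alpha\in\{0,1\}^n$ be
an assignment of $x_1,\dots,x_n$. Call a clause \emph{$\alpha$-open} if
$\alpha$ makes none of its literals true. Define
\[
 C_\alpha=\begin{array}[t]{@{}l}
 \text{the first $\alpha$-open clause}\\
 \text{without inner variables.}\end{array}
\]
It exists because the empty clause qualifies. It is not an axiom, because
every axiom has an inner variable. So the number of distinct clauses
$C_\alpha$ is a lower bound on the number of steps. The idea of looking at
such a first clause comes from strategy extraction~\cite{BJ}, but the
following observation is all that we need.

\begin{prop}\label{p:first}
No $\alpha$-open clause up to and including $C_\alpha$ is derived by~U. Every
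model of the matrix that extends $\alpha$ satisfies a universal literal
of~$C_\alpha$.
\end{prop}
\begin{proof}
The premise of such an application of U would be $\alpha$-open, have no inner
variable, and precede~$C_\alpha$. This proves the first claim. Hence each
clause up to and including $C_\alpha$ is satisfied by $\alpha$, or is an
axiom, or is a resolvent. By induction, the model satisfies all of them. In
$C_\alpha$, only a universal literal can be true. \qed
\end{proof}

\begin{prop}\label{p:parity}
Every refutation of $\parity_n$ in LQU$^+$, and hence in Q-Res, has at least
$2^{n/2}$ steps.
\end{prop}
\begin{proof}
\emph{(a) The universal part of $C_\alpha$ is $a_1\lor a_2$ or
$\bar a_1\lor\bar a_2$.} We first check that every $\alpha$-open clause before
$C_\alpha$ contains one of the pairs
\[
 \{a_1,a_2\},\qquad\{\bar a_1,\bar a_2\},\qquad\{a_2,\bar a_2\}.
\]
The axioms do, and by Proposition~\ref{p:first} only resolvents remain. If the
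pivot is existential, at least one premise is $\alpha$-open and passes its
pair on. If it is universal, both premises are $\alpha$-open. The pivot cannot
be $a_2$, for then the premises would contain the first and the second pair
and would clash on~$a_1$. If it is $a_1$, the premise with $a_1$ contains
$a_2$ and the premise with $\bar a_1$ contains $\bar a_2$, so the resolvent
contains the third pair.

The clause $C_\alpha$ is itself a resolvent with an $\alpha$-open premise.
That premise has an inner variable, which must be the pivot. So both premises
are $\alpha$-open, and they do not clash on $a_1$ or~$a_2$. As each contains
one of the three pairs, their universal parts are both $a_1\lor a_2$ or both
$\bar a_1\lor\bar a_2$.

\emph{(b) $C_\alpha$ determines the parity of $\alpha$.} Setting
$y_j=\alpha_1\oplus\dots\oplus\alpha_j$ and $a_1=a_2=1-y_n$ extends $\alpha$
to a model of the matrix. By Proposition~\ref{p:first}, the first case of (a)
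holds for even $\alpha$ and the second for odd~$\alpha$.

\emph{(c) Counting.} Let $w(\alpha)$ be the number of variables $x_i$
in~$C_\alpha$. Consider an edge of the cube $\{0,1\}^n$, that is, two
assignments $\alpha,\beta$ that differ in a single position~$i$. By (b) we
have $C_\alpha\neq C_\beta$; say $C_\alpha$ comes first. Then $C_\alpha$ is
$\alpha$-open but not $\beta$-open, so $x_i$ occurs in it. The pair
$(\alpha,i)$ determines the edge, and there are $n2^{n-1}$ edges. Thus the
average of $w(\alpha)$ is at least~$n/2$.

The clause $C_\alpha$ is open for only $2^{n-w(\alpha)}$ assignments, so it
equals $C_\beta$ for at most that many~$\beta$. The number of distinct clauses
$C_\alpha$ is therefore at least
\[
 \sum_{\alpha}\frac1{2^{n-w(\alpha)}}
 =\frac1{2^n}\sum_\alpha2^{w(\alpha)}\geq2^{n/2},
\]
by the convexity of $t\mapsto2^t$. \qed
\end{proof}

Part (c) amounts to a lower bound for decision lists computing parity.
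Exponential bounds for these are known (they follow, for instance,
from~\cite{Ros}), and the use of convexity is modelled on Paturi, Pudl\'ak and
Zane~\cite{PPZ}. Counting inside the refutation also gives more than a detour
through circuits of depth three can, since parity has such circuits of size
$2^{O(\sqrt n)}$.

The hardness of $\EQ_n$ is known for both calculi in the next proposition. For
Q-Res we specialize the argument of~\cite{BBH}. For IR-calc we count
annotations, as Beyersdorff and Blinkhorn~\cite{BB} do, with a direct
induction in place of strategies.

\begin{prop}\label{p:eq}
Every refutation of $\EQ_n$ in Q-Res or in IR-calc has at least $2^n$ steps.
\end{prop}
\begin{proof}
\emph{Q-Res.} If $\beta_i\neq\alpha_i$ for some $i$, then $x=\alpha$,
$a=\beta$ extends to a model of the matrix: make $y_i$ false and all other
$y_j$ true. By Proposition~\ref{p:first}, every $\beta\neq\alpha$ satisfies
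the universal part of~$C_\alpha$. This part is not a tautology, so $\alpha$ is
the unique assignment that falsifies it. Hence the $2^n$ clauses $C_\alpha$
are distinct.

\emph{IR-calc.} Discard all clauses that are not used in deriving the empty
clause. A literal whose annotation assigns all of $a_1,\dots,a_n$ is not
changed by instantiation, so it must eventually be resolved upon. It therefore
suffices to show that each $\alpha\in\{0,1\}^n$, read as an assignment of
$a_1,\dots,a_n$, occurs as an annotation.

Suppose that $\alpha$ does not. Give $x_i$ the value $\alpha_i$, and let
$y_i^\tau$ be true exactly if $\tau$ assigns $\alpha_i$ to~$a_i$. For
$\tau\neq\alpha$, the set $N_\tau$ of true literals among
$\bar y_1^\tau,\dots,\bar y_n^\tau$ is nonempty. A \emph{witness} is a true
literal of some $x_i$, a true positive literal $y_i^\tau$, or a whole set
$N_\tau$ with $\tau\neq\alpha$. Every clause of the refutation contains a
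witness:
\begin{itemize}
\item The axioms $(x_i\lor y_i^{a_i=0})$ and $(\bar x_i\lor y_i^{a_i=1})$ each
  have a true literal, and the long clause is $N_\emptyset$.
\item A resolvent inherits the witness of the premise whose pivot literal is
  false.
\item Instantiation preserves witnesses of the first two kinds. If the premise
  contains $N_\tau$ and $\tau$ is extended to $\tau'$, then $\tau'$ occurs in
  the conclusion, so $\tau'\neq\alpha$. The conclusion contains $N_{\tau'}$,
  because $\bar y_i^{\tau}$ is true whenever $\bar y_i^{\tau'}$ is.
\end{itemize}
This is impossible for the empty clause. \qed
\end{proof}

\section{Consequences}\label{sec:cons}

As in~\cite{KS}, we obtain hard formulas for Q-Res+S by destroying symmetries.
We do so by adding clauses with pure literals, a familiar device
(cf.~\cite{BlB,Gae}). Let $F$ be $\EQ_n$ or $\parity_n$, with variables
$v_1,\dots,v_r$. Define $F'$ by appending $\exists p_0\dots p_r$ to the prefix
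and adding the clauses
\[
 K_0=(p_0),\qquad K_i=(p_{i-1}\lor v_i\lor p_i)
\]
for $i=1,\dots,r$.

\begin{prop}\label{p:pad}
Every refutation of $F$ in IR-calc or LQU$^+$ is also one of~$F'$. Every
Q-Res+S refutation of $F'$ contains a Q-Res refutation of~$F$.
\end{prop}
\begin{proof}
The first claim holds because the axioms of $F$ and the order of its variables
are unchanged.

A symmetry of $F'$ permutes $p_0,\dots,p_r$, as these are the only literals
whose negations do not occur in the matrix. It fixes $p_0$ and $K_0$, since no
other $p_i$ forms a unit clause. If it fixes $p_{i-1}$ and $K_{i-1}$, then it
fixes $K_i$, the only other clause containing $p_{i-1}$, and hence $p_i$
and~$v_i$. So it is the identity, and all applications of S can be dropped.
Neither R nor U can remove a literal $p_i$, so no $K_i$ contributes to the
empty clause. \qed
\end{proof}

\begin{thm}[Kauers and Seidl~\cite{KS}]
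Q-Res+S is incomparable with IR-calc and with LQU$^+$. Each of the four
separations is witnessed by formulas with three quantifier blocks and $O(n)$
occurrences of literals that have refutations with $O(n)$ steps in one
calculus and need at least $2^{n/2}$ steps in the other.
\end{thm}
\begin{proof}
Q-Res+S has short refutations of $\EQ_n$ and $\parity_n$
(Proposition~\ref{p:sym}). The former is hard for IR-calc and the latter for
LQU$^+$ (Propositions \ref{p:eq} and~\ref{p:parity}).

Conversely, $\EQ_n'$ has a short refutation in LQU$^+$, and $\parity_n'$ has
one in IR-calc (Propositions \ref{p:short} and~\ref{p:pad}). Both are hard for
Q-Res+S, by Proposition~\ref{p:pad} and the two lower bounds for Q-Res.

All clauses in the short refutations have $O(n)$ literals, so the separations
are exponential for size as well as for steps. \qed
\end{proof}

The formulas $\kbkf_n$ have played no part in the proof. For completeness, we
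recall their Q-Res+S refutation in $5n$ steps from~\cite{KS}, which we leave
as it is. The prefix is $\exists x_1y_1\forall a_1\dots\exists x_ny_n\forall
a_n\exists z_1\dots z_n$. With $B_j=(\bar x_j\lor\bar y_j)$ for $j\leq n$ and
$B_{n+1}=(\bar z_1\lor\dots\lor\bar z_n)$, the clauses are $B_1$ and, for
$j=1,\dots,n$,
\begin{gather*}
 (x_j\lor\bar a_j\lor B_{j+1}),\quad(y_j\lor a_j\lor B_{j+1}),\\
 (a_j\lor z_j),\quad(\bar a_j\lor z_j).
\end{gather*}
Put $W_j=(y_j\lor a_1\lor\dots\lor a_j)$ and let $W_0$ be empty. Resolving on
$z_1,\dots,z_n$ gives~$W_n$. Four steps lead from $W_j$ to $W_{j-1}$: delete
$a_j$, apply the symmetry that swaps $x_j,y_j$ and negates $a_j$, and use the
two resulting clauses to remove $B_j$ from $(y_{j-1}\lor a_{j-1}\lor B_j)$, or
from $B_1$ if $j=1$.

\end{document}
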